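# How Much Minimax Estimators Based on the F Statistic Can Gain from Pooling in k Sample Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the first of $k\ge3$ normal mean vectors of dimension $p$ when the means are suspected to be equal and the scale is estimated on $n$ degrees of freedom. We ask what fraction of the risk reduction of the pooled mean a minimax estimator can guarantee under equality. The question is answered for a class containing all estimators that shrink toward the pooled mean by a function of the F statistic, and all Bayes estimators in the usual normal hierarchical model, whatever the hyperprior.

Suppose that $p\ge3$ and that the covariance matrices are proportional to the inverse of the loss matrix. The largest fraction in this class is then of order $\min\{1,\sqrt{p/k},\sqrt n/k\}$, and an explicit generalized Bayes estimator attains this order. The condition of Imai, Kubokawa and Ghosh for shrinkage toward the pooled mean allows less than $4/(k-1)$. In the same setting, the class contains a minimax estimator dominating the preliminary test estimator of a given level if $k/p+k^2/n$ is small enough, and none if it is large enough. We also treat general covariance matrices. When $p(k-1)$ and $n$ both diverge, we identify the exact limiting constant through a one-dimensional Gaussian problem.

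## 1. Introduction

Consider $k$ laboratories that measure the same $p$ characteristics with similar instruments. The first laboratory wants to estimate its own mean. Pooling all the data helps if the laboratories agree and can do great harm if they do not. A minimax estimator removes the harm, and we ask how much of the benefit it can keep.

We use the canonical model of Imai, Kubokawa and Ghosh (2017a), abbreviated IKG. One observes independent
$$
X_i\sim\mathcal N_p(\mu_i,\sigma^2V_i),\quad i=1,\dots,k,\qquad S/\sigma^2\sim\chi^2_n, \tag{1.1}
$$
with $\omega=(\mu_1,\dots,\mu_k,\sigma^2)$ unknown. An estimator $\delta$ of $\mu_1$ has risk $R(\omega,\delta)=E\|\delta-\mu_1\|_Q^2/\sigma^2$, where $\|x\|_Q^2=x^\top Qx$. The matrices $V_i$ and $Q$ are known and positive definite, and $k\ge3$ throughout. An estimator is minimax if its risk never exceeds $R(\omega,X_1)=\operatorname{tr}(V_1Q)$. Put
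$$
A=\Big(\sum_iV_i^{-1}\Big)^{-1},\quad \hat\nu=A\sum_iV_i^{-1}X_i,\quad T=\sum_i\|X_i-\hat\nu\|^2_{V_i^{-1}},\quad F=T/S .
$$
The statistic $F$ tests $H_0:\mu_1=\dots=\mu_k$. With $f_\alpha$ its critical value at level $\alpha$, the preliminary test estimator $\hat\mu_1^{PT}$ is the case $w=I(F\le f_\alpha)$ of
$$
\hat\mu_1(w)=X_1-w\,(X_1-\hat\nu). \tag{1.2}
$$

Bayesian competitors of $\hat\mu_1^{PT}$ start from the prior under which the $\mu_i$ are independently $\mathcal N_p(\nu,\tau^2V_i)$. Given $(\nu,\tau^2,\sigma^2)$, the posterior mean of $\mu_1$ is $X_1-\lambda(X_1-\nu)$ with $\lambda=\sigma^2/(\tau^2+\sigma^2)$. The posterior of the hyperparameters depends on the data only through $(T,S,\hat\nu)$. Hence, under any proper or improper hyperprior for which it exists, the Bayes estimator has the form
$$
X_1-w(T,S,\hat\nu)(X_1-\hat\nu)+g(T,S,\hat\nu). \tag{1.3}
$$
Let Class H consist of all estimators (1.3) with measurable scalar $w$ and vector $g$. It includes both the single and the double shrinkage classes of IKG.

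Under $H_0$, pooling reduces the risk by $\operatorname{tr}(MQ)$, where $M=V_1-A$. The fraction of this reduction guaranteed by $\delta$, and its best value, are
$$
\Gamma(\delta)=\inf_{\omega\in H_0}\frac{R(\omega,X_1)-R(\omega,\delta)}{\operatorname{tr}(MQ)},\qquad
\Gamma^*=\sup\{\Gamma(\delta):\delta\text{ minimax, in Class H}\}.
$$
With $\mathrm{Ch}_{\max}$ denoting the largest eigenvalue, set
$$
q=p(k-1),\qquad r=\frac{\operatorname{tr}(MQ)}{\mathrm{Ch}_{\max}(MQ)},\qquad s^2=\frac{2q(q+n)}{n}.
$$
We have $r\le p$, with equality if all $V_i$ are proportional to $Q^{-1}$. Our main finite sample result is that, for $r\ge3$,
$$
\frac1{84}\min(1,r/s)\le\Gamma^*\le16\min(1,r/s). \tag{1.4}
$$
For $r=p$ this is the order stated in the abstract. Estimators satisfying Theorem 2.1 of IKG have $\Gamma<4r/q\le4/(k-1)$. So when $r\ge3$ and $r\le s$, their gain can be multiplied by a factor of order at least $\sqrt{\min(q,n)}$, and (1.4) shows where the improvement must stop.

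The two sample problem was treated by Ghosh and Sinha (1988), and simultaneous estimation of the $k$ means by Imai, Kubokawa and Ghosh (2017b). Sclove, Morris and Radhakrishnan (1972) improved on preliminary test estimators. The effect of joint shrinkage on individual components was studied by Efron and Morris (1972), Rao and Shinozaki (1978) and De Luca and Magnus (2021). For minimaxity under general quadratic loss, see Bock (1975) and Tan (2015). Doing well on a submodel subject to a bound on the maximum risk goes back to Hodges and Lehmann (1952) and Bickel (1984). Recent work on borrowing from auxiliary samples includes Blanchard, Fermanian and Marienwald (2024) and Wang and Lin (2026). To our knowledge, neither the order of $\Gamma^*$ nor its limit has been determined before.

Section 2 reduces Class H to weights depending on $F$ alone and proves the upper bounds. Section 3 gives a new sufficient condition for minimaxity, in which $\phi=Fw$ need not be monotone and may far exceed the bound of IKG. This yields a shifted positive-part estimator and a hierarchical Bayes estimator of the optimal order, and the comparison with $\hat\mu_1^{PT}$. Section 4 finds the limiting constant. Section 5 contains concluding remarks.

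## 2. Upper Bounds for Classes of Minimax Estimators

The first theorem says that neither double shrinkage nor separate dependence on $S$ can raise the guaranteed gain.

**Theorem 2.1.** *For every minimax $\delta$ in Class H, there is a function $w$ of $F$ alone such that $\hat\mu_1(w)$ is minimax and $\Gamma(\hat\mu_1(w))\ge\Gamma(\delta)$.*

**Theorem 2.2.** *If $r\le2$, then $\Gamma^*=0$. If $r>2$, then*
$$
\Gamma^*\le\frac{16\sqrt{r^2-4}}{s}\qquad\text{and}\qquad \Gamma^*\le1-\frac1{10}\exp(-64r^2/s^2). \tag{2.1}
$$

Thus the assumption $r>2$ of IKG cannot be removed. This part parallels a result of Bock (1975) on spherically symmetric estimators. Note that $r>2$ implies
$$
q\ge6,\qquad q\ge2r,\qquad 2q\le s^2\le 7q^2/3. \tag{2.2}
$$

For the proofs we change coordinates. The vector $(V_i^{-1/2}(X_i-\hat\nu))_i$ is an orthogonal projection of $(V_i^{-1/2}X_i)_i$ of rank $q$, and it is independent of $\hat\nu$. The vector $U=X_1-\hat\nu$ is a linear function of it, with positive definite covariance $\sigma^2M$. We can therefore write
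$$
T=\|Z\|^2,\qquad U=M^{1/2}(Z_1,\dots,Z_p)^\top,\qquad Z\sim\mathcal N_q(\zeta,\sigma^2I),
$$
where $Z$, $S$ and $\hat\nu\sim\mathcal N_p(\bar\mu,\sigma^2A)$ are independent. The parameters $\zeta$ and $\bar\mu$ vary freely, and $H_0$ is $\zeta=0$. Put $\theta=E[U]$ and $\Delta=\|\zeta\|^2/\sigma^2$, so that $\mu_1=\theta+\bar\mu$.

For real $x>-q/2-1$, let $E_x$ denote expectation when $F$ is the ratio of independent $\chi^2_{q+2+2x}$ and $\chi^2_n$ variables. With $\pi_j$ the Poisson probabilities of mean $\Delta/2$, put
$$
\bar E_\Delta=\sum_{j\ge0}\pi_jE_j,\qquad \bar E^+_\Delta=\sum_{j\ge0}\pi_jE_{j+1},\qquad\text{so that}\qquad 2\frac{d}{d\Delta}\bar E_\Delta=\bar E^+_\Delta-\bar E_\Delta .
$$

**Lemma 2.1.** *Let $w=w(F)$. The risk of $\hat\mu_1(w)$ is finite everywhere if and only if $\bar E_\Delta[w^2]<\infty$ for all $\Delta$. In that case define $G(\Delta)=\bar E_\Delta[2w-w^2]$ and*
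$$
\begin{aligned}
D(\Delta)&=r\bar E_\Delta[w^2-2w]+\Delta\bar E^+_\Delta[w^2]-2\Delta\{\bar E^+_\Delta[w]-\bar E_\Delta[w]\}\\
&=\Delta\bar E_\Delta[w^2]-rG(\Delta)-2\Delta G'(\Delta).
\end{aligned}\tag{2.3}
$$
*Then $\Gamma(\hat\mu_1(w))=G(0)$. The estimator is minimax if and only if $D(\Delta)\le0$ for all $\Delta>0$, and then $G\ge0$.*

**Proof.** We may take $\sigma=1$. We use the standard identities (Bock, 1975)
$$
E[f(T)Z]=\zeta\,Ef(\chi^2_{q+2}(\Delta)),\qquad
E[f(T)ZZ^\top]=I\,Ef(\chi^2_{q+2}(\Delta))+\zeta\zeta^\top Ef(\chi^2_{q+4}(\Delta)),
$$
conditionally on $S$. They give the finiteness assertion. The Poisson series then converge for all $\Delta$ and may be differentiated termwise. They also give
$$
\begin{aligned}
R(\omega,\hat\mu_1(w))-R(\omega,X_1)&=E[(w^2-2w)U^\top QU+2w\,\theta^\top QU]\\
&=\mathrm{Ch}_{\max}(MQ)\{\vartheta D(\Delta)-(1-\vartheta)rG(\Delta)\},
\end{aligned}\tag{2.4}
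$$
where $\vartheta=\theta^\top Q\theta/\{\Delta\,\mathrm{Ch}_{\max}(MQ)\}\in[0,1]$, and $\vartheta=0$ if $\Delta=0$. For each $\Delta>0$ the value $\vartheta=1$ is attained, so $D\le0$ is necessary. Conversely, $D\le0$ says that
$$
\{\Delta^{r/2}G(\Delta)\}'\ge\tfrac12\Delta^{r/2}\bar E_\Delta[w^2]. \tag{2.5}
$$
Hence $G\ge0$, and (2.4) is nonpositive. $\square$

At $\Delta=0$ the same calculation applies to weights that also depend on $S$. Theorem 2.1 of IKG requires $0<Fw\le2(r-2)/(n+2)$. Since $E_0[1/F]=n/q$, this gives the bound $\Gamma<4r/q$ quoted in the Introduction.

**Proof of Theorem 2.1.** This is an averaging argument of the Hunt–Stein type. Let $\rho(\omega)=\sup_{H_0}R(\cdot,\delta)$ on $H_0$, and $\rho(\omega)=\operatorname{tr}(V_1Q)$ elsewhere.

We first record a compactness fact. Suppose that functions $w_i(T,S)$ satisfy $\limsup_iR(\omega,\hat\mu_1(w_i))\le\rho(\omega)$ for all $\omega$. They are eventually bounded in the Hilbert norm $\{E[w^2\|U\|_Q^2]\}^{1/2}$, taken at $\zeta=0$, $\sigma=1$. By Mazur's lemma, suitable convex combinations of $w_i,w_{i+1},\dots$ converge almost everywhere to some $w$. Convexity and Fatou's lemma give $R(\cdot,\hat\mu_1(w))\le\rho$.

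For $\delta$ as in (1.3), write
$$
\delta-\mu_1=\{(1-w)U-\theta\}+\{\hat\nu+g-\bar\mu\}.
$$
Replacing $(Z,\zeta)$ by $(-Z,-\zeta)$ reverses the first bracket and preserves the second. The cross term therefore vanishes when the risk is averaged over $\pm\zeta$.

For $i>\sigma^2$, average also over $\bar\mu\sim\mathcal N_p(0,(i-\sigma^2)A)$. Then $\hat\nu\sim\mathcal N_p(0,iA)$, and $(\bar\mu,\hat\nu)$ is independent of $(Z,S)$. The second bracket contributes at least the Bayes risk $(1-\sigma^2/i)\operatorname{tr}(AQ)$. Let $w_i(T,S)$ be the average of $w(T,S,\hat\nu)$ over $\hat\nu\sim\mathcal N_p(0,iA)$. Jensen's inequality for the first bracket gives
$$
R(\omega,\hat\mu_1(w_i))\le\rho(\omega)+\sigma^2\operatorname{tr}(AQ)/i .
$$
The compactness fact now provides a weight $w(T,S)$ with risk at most $\rho$.

Every dilation $w(e^uT,e^uS)$ has risk at most $\rho$, and so does the average of these dilations over $-i\le u\le i$. A fixed dilation changes this average by $O(1/i)$ in the Hilbert norm. A second use of the compactness fact gives a weight with risk at most $\rho$ which is invariant almost everywhere under each dilation. By Fubini's theorem it is almost everywhere a function of $F$. $\square$

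**Proof of Theorem 2.2.** We combine a differential inequality, in the manner of Stein (1956), with a two-point comparison of the kind used by Brown and Low (1996). By Theorem 2.1 it suffices to consider a minimax $\hat\mu_1(w)$ with $w=w(F)$.

Put $y=\Delta^{r/2}G$. Since $0\le G\le2\bar E_\Delta[w]$, (2.5) gives $y'\ge\Delta^{-r/2}y^2/8$. Whenever $y(\Delta_0)>0$, it follows that
$$
\frac1{y(\Delta_0)}\ge\frac18\int_{\Delta_0}^\infty\Delta^{-r/2}d\Delta .
$$
For $r\le2$ this forces $G\equiv0$. For $r>2$ it gives $y(\Delta_0)\le4(r-2)\Delta_0^{r/2-1}$, and (2.5) yields
$$
\int_0^{\Delta_0}\Delta^{r/2}\bar E_\Delta[w^2]\,d\Delta\le8(r-2)\Delta_0^{r/2-1}.
$$
Thus $\bar E_\Delta[w^2]\le4(r^2-4)/\Delta_0^2$ for some $\Delta\in(0,\Delta_0]$. By part (2) of Lemma 2.2 below, for each $\Delta_0>0$ there is an $x\in(0,\Delta_0/2]$ with
$$
E_x[w^2]\le4(r^2-4)e^{\Delta_0/s^2}/\Delta_0^2. \tag{2.6}
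$$

Let $B=F/(1+F)$ and $K(x)=\log E_0[B^x]$. The density of $E_x$ with respect to $E_0$ is $L_x=B^xe^{-K(x)}$. For $\Delta_0<q$, Taylor's formula and Lemma 2.2(1) give
$$
\log E_0[1/L_x]=K(x)+K(-x)\le\frac{\Delta_0^2}{s^2(1-\Delta_0/q)^2}.
$$
Since $G(0)\le2E_0[w]\le2\{E_x[w^2]\,E_0[1/L_x]\}^{1/2}$, we get
$$
G(0)\le\frac{4\sqrt{r^2-4}}{\Delta_0}\exp\Big\{\frac{\Delta_0}{2s^2}+\frac{\Delta_0^2}{2s^2(1-\Delta_0/q)^2}\Big\}. \tag{2.7}
$$
Take $\Delta_0=s/3$. By (2.2) the exponent is below $0.28$, and $12e^{0.28}<16$. This proves the first bound.

For the second, take $\Delta_0=8r$. As $s^2\ge4r$, (2.6) gives $E_x[w]\le e/4$. Also $\log E_0[L_x^2]=K(2x)-2K(x)\le64r^2/s^2$. Therefore
$$
\tfrac1{10}<(1-e/4)^2\le\{E_x[1-w]\}^2\le E_0[(1-w)^2]\,e^{64r^2/s^2}.
$$
Finally, $E_0[(1-w)^2]=1-G(0)$. $\square$

**Lemma 2.2.**

(1) *For $x>-q/2$, we have $0<K''(x)\le2n/\{(q+2x)(q+n+2x)\}$. In particular $K''\le4/s^2$ on $[0,\infty)$.*

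(2) *If $f(F)\ge0$, then $E_{\Delta/2}[f]\le e^{\Delta/s^2}\bar E_\Delta[f]$.*

(3) *For $q+2j>0$, the variance of $L_j/L_{j+1}$ under $E_{j+1}$ is $2n/\{(q+2j)(q+n+2j+2)\}$.*

**Proof.** Under $E_x$, $B$ has the beta distribution with parameters $q/2+1+x$ and $n/2$. The series for the trigamma function gives
$$
K''(x)=\sum_{i\ge1}\big[(q/2+x+i)^{-2}-((q+n)/2+x+i)^{-2}\big].
$$
The summand decreases in $i$, and its integral over $i>0$ is the bound in (1).

For (2), let $J$ be Poisson with mean $\Delta/2$. By (1), $E[K(J)]\le K(\Delta/2)+\Delta/s^2$. Jensen's inequality then gives
$$
\sum_j\pi_jL_j\ge B^{\Delta/2}e^{-E[K(J)]}\ge e^{-\Delta/s^2}L_{\Delta/2}.
$$

For (3), the ratio has mean one and is proportional to $1/B$. For a beta variable with parameters $(a,b)$, the squared coefficient of variation of $1/B$ is $b/\{(a-2)(a+b-1)\}$. $\square$

## 3. Positive-Part and Hierarchical Bayes Estimators of the Optimal Order

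Throughout this section $r>2$, and
$$
t=\frac{q-r-2}{n+6}>0.
$$
Direct calculation gives
$$
(n+2)(t+1)\le q+n,\qquad (n+2)t(t+1)\le s^2/2. \tag{3.1}
$$

### 3.1 A class of minimax estimators based on $F-t$

IKG bound the unbiased estimator of risk at every sample point, including points at which the first sample accounts for all of $T$. Such points are very unlikely when $k$ is large. Working with Lemma 2.1 instead allows $F$ to be replaced by $F-t$.

**Theorem 3.1.** *Let $a>0$ and $w_0>0$ satisfy*
$$
(a+4)\Lambda\le2r,\qquad\text{where }\Lambda=1+2s^2w_0^2/a^2, \tag{3.2}
$$
*and put $c=a/(n+2)$. Let $w(F)$ be absolutely continuous and satisfy the following conditions:*

(a) *$0<w\le w_0$ and $(F-t)w\le c$.*

(b) *$0\le(1/w)'\le1/c$.*

*Then $\hat\mu_1(w\,I(F>f))$ is minimax for every $f\ge0$. In particular, $\hat\mu_1(w)$ is minimax.*

**Proof.** We compare Poisson series term by term, as in Baranchik (1970). Since $\Delta\pi_{j-1}=2j\pi_j$, we have $D(\Delta)=\sum_j\pi_jD_j$ with
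$$
D_j=(r+2j)E_j[w^2]-2rE_j[w]+4j\{E_{j-1}[w]-E_j[w]\}. \tag{3.3}
$$
Put $m=q+2+2j$. Under $E_j$ the density of $F$ is proportional to $F^{m/2-1}(1+F)^{-(m+n)/2}$. First let $f=0$. Integration by parts gives
$$
\begin{aligned}
E_j[\{m-(n-2)F\}w^2]&=-4E_j[F(1+F)ww'],\\
E_{j-1}[w]-E_j[w]&=-\frac{2}{q+n+2j}E_j[(1+F)w'].
\end{aligned}\tag{3.4}
$$
There are no boundary terms, because $w$ is bounded and is $O(1/F)$. For $f>0$, replace $w$ and $w'$ by zero on $(0,f]$. Each right side of (3.4) then acquires a negative boundary term at $f$. Both relations remain true with "$\le$", which is all that we use.

By (a) and (b),
$$
Fw\le c+tw,\qquad -(1+F)w'\le(1+F)w^2/c\le w\{1+(t+1)w/c\}.
$$
The first relation in (3.4) therefore gives
$$
\begin{aligned}
mE_j[w^2]&\le E_j[Fw^2\{n+2+4(t+1)w/c\}]\\
&\le aE_j[w]+\{(n+6)t+4\}E_j[w^2]+\frac{4t(t+1)}{c}E_j[w^3].
\end{aligned}
$$
Here $m-(n+6)t-4=r+2j$. Using $w\le w_0$ and (3.1), we obtain
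$$
(r+2j)E_j[w^2]\le a\Lambda E_j[w].
$$
This inequality, the second relation in (3.4), and (3.1) give
$$
\begin{aligned}
4j\{E_{j-1}[w]-E_j[w]\}&\le\frac{8j}{q+n+2j}E_j\Big[w+\frac{t+1}{c}w^2\Big]\\
&\le4\,\frac{2j+(q+n)\Lambda}{2j+q+n}E_j[w]\le4\Lambda E_j[w].
\end{aligned}
$$
Consequently
$$
D_j\le-\{2r-(a+4)\Lambda\}E_j[w]\le0, \tag{3.5}
$$
and Lemma 2.1 applies. $\square$

### 3.2 A shifted positive-part estimator

In this subsection and the next, take
$$
a=r-2,\qquad c=\frac{r-2}{n+2},\qquad w_0=\min\Big\{1,\frac{(r-2)^{3/2}}{2s\sqrt{r+2}}\Big\},\qquad F_0=t+\frac c{w_0}. \tag{3.6}
$$
Then $2r-(a+4)\Lambda\ge(r-2)/2$, so (3.2) holds. Define
$$
w^{SP}(F)=\min\{w_0,\;c/(F-t)_+\},\qquad\text{with }c/0=\infty.
$$

**Theorem 3.2.** *The estimator $\hat\mu_1(w^{SP})$ is minimax. If $r\ge3$, then*
$$
\Gamma(\hat\mu_1(w^{SP}))\ge\frac n{n+2}\Big(1+\frac{9s}{r-2}\Big)^{-1}. \tag{3.7}
$$

**Proof.** Conditions (a) and (b) are immediate. We show that every $w$ satisfying them with the constants (3.6) obeys
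$$
E_j[w]\ge\frac n{n+2}\Big\{\frac1{w(F_0)}+\frac{4s+2j}{r-2}\Big\}^{-1}. \tag{3.8}
$$
Write $F=T/S$ with $T\sim\chi^2_{q+2+2j}$ and $S\sim\chi^2_n$. Let $E_j'$ denote expectation when instead $S\sim\chi^2_{n+4}$. The Cauchy–Schwarz inequality gives
$$
n^2\le E_j[w]\,E_j[S^2/w]=n(n+2)E_j[w]\,E_j'[1/w].
$$
By (b), $1/w\le1/w(F_0)+(F-F_0)_+/c$. Under $E_0'$, the variable $(n+2)(F-F_0)$ has mean at most $6+4t$ and variance $2(q+2)(q+n+4)/n$. Since $s\ge\sqrt{12}$ and $s\ge q\sqrt{2/n}$, the mean is at most $2.4s$. Since $q\ge6$, the standard deviation is at most $1.5s$. Passing from $0$ to $j$ adds an independent $\chi^2_{2j}$ variable to $T$. Hence $(n+2)E_j'[(F-F_0)_+]\le4s+2j$, which proves (3.8).

Since $0\le w\le1$, we have $\Gamma(\hat\mu_1(w))\ge E_0[w]$. For $r\ge3$,
$$
1/w^{SP}(F_0)=1/w_0\le1+2\sqrt5\,s/(r-2),
$$
and (3.7) follows. $\square$

Theorems 2.2 and 3.2 prove (1.4). If $r/s\to\infty$, then $r$ and $n$ diverge, because $s\ge2\sqrt r$ and $s\ge r\sqrt{2/n}$. The two theorems therefore also show that, along any sequence of models,
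$$
\Gamma^*\to1\quad\text{if and only if}\quad r/s\to\infty .
$$
For $r=p$ the condition reads $k/p+k^2/n\to0$.

### 3.3 A hierarchical Bayes minimax estimator

Give $\nu$ the uniform prior. For $\lambda=\sigma^2/(\tau^2+\sigma^2)$ and $\eta=1/\sigma^2$, take the improper density
$$
\pi(\lambda,\eta)=\lambda^{(r-q)/2-2}\,\eta^{(r-q)/2-1}\,(1+b\lambda)^{n/2}\,I(0<\lambda<w_0),\qquad b=\frac t{1+c}. \tag{3.9}
$$
The power factors are of the type used by IKG. The last two factors are the modification.

Let $\beta_1=(r-2)/2$ and $\beta_2=(n+2)/2$, so that $c=\beta_1/\beta_2$. The marginal likelihood is proportional to $(\lambda\eta)^{q/2}\eta^{n/2}\exp\{-\eta S(1+F\lambda)/2\}$. Integrating out $\eta$ shows that the generalized Bayes estimator is $\hat\mu_1(w^{HB})$, where
$$
w^{HB}(F)=\frac{E[\lambda\eta\mid T,S]}{E[\eta\mid T,S]}=\frac{\int_0^{w_0}\lambda\rho(\lambda)d\lambda}{\int_0^{w_0}\rho(\lambda)d\lambda},\qquad
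\rho(\lambda)=\frac{\lambda^{\beta_1-1}(1+b\lambda)^{\beta_2-1}}{(1+F\lambda)^{\beta_1+\beta_2+1}} .
$$

**Theorem 3.3.** *The estimator $\hat\mu_1(w^{HB})$ is minimax. If $r\ge3$, its gain $\Gamma$ is at least one eighth of the right side of (3.7). Its gain tends to one if $r/s\to\infty$.*

**Proof.** Write $w=w^{HB}$. Clearly $0<w\le w_0$. Since $\partial\log\rho/\partial F$ decreases in $\lambda$, $w$ is nonincreasing in $F$.

Put $H(\lambda)=\lambda(1+b\lambda)(1+F\lambda)\rho(\lambda)$. From $(\beta_1+\beta_2)b=\beta_2t$ we obtain
$$
H'(\lambda)=\{\beta_1-\beta_2(F-t)\lambda\}\rho(\lambda). \tag{3.10}
$$
Integrating over $(0,w_0)$ gives
$$
\frac1w=\frac{F-t}{c}+\frac1{\beta_1J(F)},\qquad J(F)=\frac{\int_0^{w_0}\lambda\rho(\lambda)d\lambda}{H(w_0)}>0,
$$
which proves (a). The substitution $z=\lambda(1+Fw_0)/\{w_0(1+F\lambda)\}$ gives
$$
J(F)=\frac{w_0}{(1+bw_0)^{\beta_2}}\int_0^1z^{\beta_1}\{1+bw_0z+Fw_0(1-z)\}^{\beta_2-1}dz .
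$$
This increases in $F$ because $\beta_2>1$. Thus (b) holds, and the estimator is minimax.

To bound the gain, set $F=F_0$. Then (3.10) becomes $H'=\beta_1(1-\lambda/w_0)\rho$, and $1+F_0w_0=(1+c)(1+bw_0)$. The identity $\int_0^{w_0}(w_0-\lambda)H'\,d\lambda=\int_0^{w_0}H\,d\lambda$ and Jensen's inequality give
$$
\frac{\beta_1}{w_0}\{w_0-w(F_0)\}^2\le(1+c)(1+bw_0)^2w(F_0).
$$
For $\kappa=w_0/w(F_0)\ge1$, it follows with (3.1) that
$$
\frac{(\kappa-1)^2}{\kappa}\le\frac{2(1+c)}{\beta_1}+\frac{2t^2w_0^2}{\beta_1c}\le\frac4{r-2}+\frac4{n+2}+\frac{2s^2w_0^2}{(r-2)^2}.
$$
The last term is at most $1/2$. For $r\ge3$ the right side is below $6$, so $\kappa\le8$. If $r/s\to\infty$, the right side tends to zero and eventually $w_0=1$. Both assertions now follow from (3.8) with $j=0$. $\square$

### 3.4 Minimax estimators dominating the preliminary test estimator

**Theorem 3.4.** *Let $r>2$ and $0<\alpha<1$.*

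(1) *If $r/s<(1-\alpha)^2/24$, every minimax estimator in Class H has larger risk than $\hat\mu_1^{PT}$ at some point of $H_0$.*

(2) *There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. If $r/s\ge C_\alpha$, then $\hat\mu_1(w)$ is minimax and dominates $\hat\mu_1^{PT}$ for*
$$
w=\min\Big\{1,\frac{3r}{2(n+2)(F-t)_+}\Big\}.
$$

**Proof.** Let $w^{PT}=I(F\le f_\alpha)$. The gain of $\hat\mu_1^{PT}$ equals $E_0[w^{PT}]$ throughout $H_0$. By Lemma 2.2(3) with $j=-1$,
$$
(1-\alpha)^2=\{E_{-1}[w^{PT}]\}^2\le\tfrac32E_0[w^{PT}].
$$
Comparison with (2.1) proves (1).

For (2), it suffices to prove the conclusion eventually along any sequence with $r/s\to\infty$. Take $a=3r/2$, $c=a/(n+2)$ and $w_0=1$. Then (3.2) eventually holds, so $\hat\mu_1(w)$ is minimax.

As $q,n\to\infty$, the central limit theorem gives $nf_\alpha=q+O(s)$, whereas $n(t+c)=q+r/2+o(r)$. Eventually, therefore, $w=1$ on $\{F\le f_\alpha\}$, and $w=w^{PT}+\tilde w$ with $\tilde w=w\,I(F>f_\alpha)$. As in Sclove, Morris and Radhakrishnan (1972), the disjointness of the two supports gives
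$$
R(\omega,\hat\mu_1(w))-R(\omega,\hat\mu_1^{PT})=R(\omega,\hat\mu_1(\tilde w))-R(\omega,X_1).
$$
The right side is nonpositive by Theorem 3.1, and negative on $H_0$ by (2.4). $\square$

## 4. The Exact Limit of the Largest Gain

We now replace the constants in (1.4) by a single limiting constant. Let $\mathbb E_h$ denote expectation for $Y\sim\mathcal N(h,1)$. For $\gamma\ge0$, $0\le\epsilon<1/2$ and a function $v=v(Y)$, put
$$
g_v(h)=\mathbb E_h[2v-\gamma v^2],\qquad
\mathcal D_v(h)=\mathbb E_h[(\gamma+h)v^2-2\ell_hv],\qquad \ell_h=1+2\epsilon h(Y-h).
$$
Call $v$ *feasible* if $\mathbb E_h[v^2]<\infty$ and $\mathcal D_v(h)\le0$ for all $h\ge0$. Define
$$
C(\gamma,\epsilon)=\sup\{g_v(0):v\text{ feasible}\}.
$$

**Theorem 4.1.** *Consider a sequence of models with $q\to\infty$, $n\to\infty$, $r/s\to\gamma\in[0,\infty)$ and $1/r\to\epsilon\in[0,1/2)$. Then*
$$
(s/r)\,\Gamma^*\to C(\gamma,\epsilon),\qquad\text{and}\qquad 0<C(\gamma,\epsilon)\le4\sqrt e .
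$$

For example, if $r=p\ge3$ is fixed, $k\to\infty$ and $n/q\to d\in(0,\infty]$, then
$$
\Gamma^*\sim C(0,1/p)\sqrt{\frac{p}{2k(1+1/d)}} .
$$
If $\gamma>0$, then necessarily $\epsilon=0$ and $\Gamma^*\to\gamma C(\gamma,0)$. By (2.1), this limit lies strictly between zero and one.

**Proof.** Put $Y=(nF-q)/s$ and $h_j=2j/s$. We have $s\to\infty$, $s/q\to0$ and $q/(ns)\to0$.

If $h_j\to h$, then under $E_j$ the variable $Y$ converges in law to $\mathcal N(h,1)$. The logarithmic derivative of its density is
$$
\frac{s(2j-sy-2F)}{2nF(1+F)},\qquad F=\frac{q+sy}{n},
$$
and this tends to $h-y$ locally uniformly. Hence the density converges locally uniformly and in $L^1$. For $J$ Poisson with mean $sh/2$, $h_J\to h$ in probability. So the densities of $Y$ under $\bar E_{sh}$ and $\bar E^+_{sh}$ also converge in $L^1$, and they are eventually bounded away from zero on each compact set.

*Upper bound.* Pass to a subsequence realizing the upper limit of $(s/r)\Gamma^*$. By Theorem 2.1, choose minimax weights $w=(r/s)\hat v(Y)$ with $G(0)\ge\Gamma^*-o(r/s)$. The function $\hat v$ varies along the sequence. With $\hat f(h)=\bar E_{sh}[\hat v]$, Lemma 2.1 says that
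$$
\frac rs\bar E_{sh}[\hat v^2]+h\bar E^+_{sh}[\hat v^2]\le2\hat f(h)+\frac{4h}r\hat f'(h),\qquad h>0. \tag{4.1}
$$
Let $N^2=\bar E^+_{sh}[\hat v^2]$. Lemma 2.2(3) gives $|\bar E^+_{sh}[\hat v]-\hat f(h)|\le2N/s$. Thus $|\hat f'(h)|\le N$ and $|\hat f(h)|\le2N$, and (4.1) yields $N\le2+4/h$.

Along a further subsequence, $\hat v$ therefore converges weakly in $L^2$ on compact sets to some $v$. For each $h>0$, the square root of the density under $\bar E^+_{sh}$ converges in $L^2(\mathbb R)$, and its product with $\hat v$ is bounded in $L^2(\mathbb R)$. That product converges weakly to $v$ times the square root of the normal density. It follows that
$$
\hat f(h)\to\mathbb E_h[v],\qquad \mathbb E_h[v^2]\le\liminf\bar E^+_{sh}[\hat v^2]<\infty .
$$
In the same way, $\mathbb E_h[v^2]\le\liminf\bar E_{sh}[\hat v^2]$ for every $h\ge0$.

Integrate (4.1) against a nonnegative smooth function with compact support in $(0,\infty)$, and remove the derivative from $\hat f$ by parts. Fatou's lemma, bounded convergence and the continuity of $\mathcal D_v$ give $\mathcal D_v(h)\le0$ for all $h>0$. Since $G\ge0$, we also have $g_v(h)\ge0$ for $h>0$.

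For $u>0$ the shift $v_u(y)=v(y+u)$ is feasible, because
$$
\mathcal D_{v_u}(h)=\frac h{h+u}\mathcal D_v(h+u)-\frac u{h+u}g_v(h+u)\le0 .
$$
Hence $g_v(u)\le C(\gamma,\epsilon)$ for all $u>0$.

It remains to pass to $h=0$. By (2.6) with $\Delta_0=s$, there is an $x\le s/2$ for which $E_x[\hat v^2]$ is bounded. By Lemma 2.2(1), $E_0[L_x^{-2}]=\exp\{K(-2x)+2K(x)\}$ is bounded too. Hölder's inequality gives
$$
E_0|\hat v|^{4/3}\le\{E_x[\hat v^2]\}^{2/3}\{E_0[L_x^{-2}]\}^{1/3}=O(1).
$$
Thus $\mathbb E_0|v|<\infty$ and $E_0[\hat v]\to\mathbb E_0[v]$, so that
$$
0\le\limsup(s/r)\Gamma^*\le2\mathbb E_0[v]-\gamma\mathbb E_0[v^2].
$$
The last term is omitted if $\gamma=0$, and the display shows that it is finite otherwise. By dominated convergence, the right side equals $\lim_{u\downarrow0}g_v(u)\le C(\gamma,\epsilon)$.

*Lower bound.* Fix a feasible $v$ and $\xi>0$, and take $\tilde v$ from Lemma 4.1 below. For $w=(r/s)\tilde v(Y)$, (3.3) and the second identity in (3.4) give
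$$
\frac s{r^2}D_j=\Big(\frac rs+h_j\Big)E_j[\tilde v^2]-2E_j[\tilde v]-\frac{4h_j}rE_j\Big[\frac{q+n+sY}{q+n+sh_j}\tilde v'(Y)\Big]. \tag{4.2}
$$
Uniformly over bounded $h_j$, this is $\mathcal D_{\tilde v}(h_j)+o(1)$.

For large $h_j$, let $\tilde v$ vanish outside $[-R,R]$ and put $f=(q+sR)/n$. Markov's inequality for $\exp\{(fS-T)/s\}$ gives, eventually and for all $j$,
$$
E_j[I(Y\le R)]\le(1+2/s)^{-(q+2+2j)/2}(1-2f/s)^{-n/2}\le C_R\,e^{-h_j/2}.
$$
Here we used that $f/s\to0$ and that $q/s^2$ and $nf^2/s^2$ are bounded. So (4.2) is $O\{(1+h_j)e^{-h_j/2}\}$ uniformly. Combining the two ranges, we eventually have
$$
(s/r^2)D_j\le2\xi/(1+h_j)\qquad\text{for all }j .
$$

For the constants (3.6), our assumptions give $1/w_0=O(s/r)$. By (3.5) and (3.8), the weight $w^{SP}$ therefore eventually satisfies
$$
(s/r^2)D_j\le-c_1/(1+h_j)\qquad\text{for all }j,
$$
where $c_1>0$ does not depend on $\xi$. Take $\xi$ so small that $\vartheta=2\xi/c_1<1$. Since $D_j$ is convex in the weight,
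$$
(1-\vartheta)(r/s)\tilde v(Y)+\vartheta w^{SP}
$$
eventually defines an exactly minimax estimator. The gain is concave in the weight, so
$$
\liminf(s/r)\Gamma^*\ge(1-\vartheta)\{g_v(0)-\xi\}.
$$
Letting $\xi\to0$ and taking the supremum over $v$ proves the convergence.

The limit is positive by (3.8). It is at most $4\sqrt e$ by (2.7) with $\Delta_0=s$. $\square$

**Lemma 4.1.** *If $v$ is feasible and $\xi>0$, there is a smooth, compactly supported $\tilde v$ such that $g_{\tilde v}(0)\ge g_v(0)-\xi$ and $\mathcal D_{\tilde v}(h)\le\xi/(1+h)$ for all $h\ge0$.*

**Proof.** Put $m(h)=\mathbb E_h[v^2]$. Feasibility and the Cauchy–Schwarz inequality give $hm(h)\le2(1+h)\sqrt{m(h)}$, so $m\le16$ on $[1,\infty)$. For $h\ge2$ it follows that
$$
\mathbb E_h[v^2e^{|Y-h|}]\le\sqrt e\,\{m(h-1)+m(h+1)\}\le32\sqrt e . \tag{4.3}
$$
For $\rho,\vartheta\in(0,1)$, let $\psi(y)=\{1-\rho\log(1+|y|)\}_+$ and $v_1=(1-\vartheta)\psi^2v$. With $d=\psi(Y)-\psi(h)$, we have
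$$
|d|\le\frac{\rho(1+|Y-h|)^2}{1+h},\qquad |\ell_h|\le(1+h)(1+|Y-h|).
$$
In the quadratic term of $\mathcal D_{v_1}$, use $\psi(Y)^4\le\psi(Y)^2\le(1+\vartheta)\psi(h)^2+2d^2/\vartheta$. In the linear term, use $\psi(Y)^2=\psi(h)^2+2\psi(h)d+d^2$ together with $\mathcal D_v(h)\le0$. By (4.3) and the Cauchy–Schwarz inequality, for $h\ge2$,
$$
\frac{\mathcal D_{v_1}(h)}{1-\vartheta}\le-\vartheta^2h\psi(h)^2m(h)+C_1\rho\,\psi(h)\sqrt{m(h)}+\frac{C_1\rho^2}{\vartheta(1+h)}\le\frac{C_2\rho^2}{\vartheta^2(1+h)},
$$
where $C_1$ and $C_2$ depend only on $\gamma$.

As $\rho\to0$, dominated convergence gives $\mathcal D_{v_1}\to\mathcal D_{(1-\vartheta)v}\le0$ uniformly on $[0,2]$. It also gives $g_{v_1}(0)\to g_{(1-\vartheta)v}(0)\ge(1-\vartheta)g_v(0)$. Choosing first $\vartheta$ and then $\rho$ small, we see that $v_1$ satisfies both inequalities of the lemma with $\xi/2$ in place of $\xi$.

Finally, approximate $v_1$ in $L^2(\mathbb R)$ by smooth functions supported in one compact set. On that set the $\mathcal N(h,1)$ density decays faster than any power of $h$. Hence $(1+h)\mathcal D(h)$ converges uniformly in $h\ge0$, and $g(0)$ converges. $\square$

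## 5. Concluding Remarks

The quantity $s$ is the order of the noncentrality that the F test can just detect. An undetected noncentrality may come entirely from the first laboratory. A weight $w$ then saves about $2rw$ in variance and costs about $sw^2$ in squared bias, which explains the order $r/s$.

The upper bounds concern Class H, not all minimax estimators. For $r=p\ge3$, the James–Stein weight $(p-2)S/\{(n+2)\|X_1-\hat\nu\|^2_{M^{-1}}\}$ is minimax and has gain $n(p-2)/\{(n+2)p\}$ for every $k$. It treats the other laboratories as a single sample, as in Ghosh and Sinha (1988). Theorem 2.2 shows that when $k/p+k^2/n$ is large, no hyperprior in the normal hierarchical model gives a minimax Bayes estimator with a comparable guarantee. The first stage of the prior would have to change.

Several questions remain. We have no closed form for $C(\gamma,\epsilon)$, and for bounded $n$ we have determined only the order of $\Gamma^*$. The prior (3.9) attains the optimal order, but we do not know whether some hyperprior attains the constant in Theorem 4.1. The admissibility of $\hat\mu_1(w^{HB})$ is not addressed here.
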